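\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assum}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{expl}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Stochastic Kriging with Input Location Error:\\ An Elementary Proof of the Limiting Prediction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Wang, Yue, Haaland and Wu on the mean squared prediction error of stochastic Kriging with noisy inputs. Using Jensen's inequality and a comparison with a local average, we show that the predictor converges in mean square to the process averaged over the input noise. Both cases of the theorem follow from this one fact. At a noisy target, we recover the known limit under weaker assumptions. At a noise-free target, we obtain the exact limit in place of an upper bound. The limit implies the earlier bound whenever that bound is true, for instance under Gaussian noise. For general noise, we show by counterexample that the earlier bound needs a correction. Complete proofs appear in the Appendix.
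\end{abstract}

\section{Introduction}

In spatial statistics and computer experiments, the input at which a response is generated often differs from the input on record. For a Gaussian process observed in this way, the best linear unbiased predictor at a noise-free target is Kriging adjusting for location error (KALE) \citep{cressie}. See \citet{cervone} and \citet{rahman} for its finite sample behavior. Its counterpart at a noisy target is Kriging adjusting for location error and noise (KALEN) \citep{wang}. Both require integrals against the noise distribution. Stochastic Kriging \citep{ankenman} avoids them, since it keeps the recorded inputs and only adds a nugget parameter.

The main result of \citet[Theorem 3.1]{wang} describes the mean squared prediction error (MSPE) of stochastic Kriging as the design fills the domain. Part (i) says that, at a noisy target, stochastic Kriging with any fixed nugget and KALEN have a common limiting MSPE. Part (ii) gives an asymptotic upper bound at a noise-free target. Their proof is the only one we know of. It has three components.
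\begin{enumerate}
\item The Kriging variance with a nugget tends to zero (their Lemma B.1). This uses a reduction for replicates, a Sobolev embedding of the reproducing kernel Hilbert space, an interpolation inequality, the representer theorem, and an inequality of \citet{utreras} for quasi-uniform designs.
\item The noise-averaged correlation function is positive definite, and the lemma is applied to it to find the limit for KALEN.
\item Two Fourier calculations, one for each kind of target, compare the MSPE with the Kriging variance.
\end{enumerate}
The first component can already be shortened by quoting the local variance bound in \citet[Corollary 3.1]{lederer}, which is credited there to \citet{shekhar}. That substitution leaves the other two in place.

We replace all three by identifying the limit of the predictor itself. Two elementary inequalities show that stochastic Kriging converges to the noise average of the process. Part (i), including the limit for KALEN, is then the Pythagorean theorem, and part (ii) is continuity of the $L_2$ norm. No variance bound is quoted, and the Fourier transform serves only to rewrite the final constant. The argument also shows that the factor $(1-|b|)^2$ in the earlier bound, where $b$ is the characteristic function of the noise, must in general be replaced by $|1-b|^2$.

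The ingredients have precedents. Bounding the true error by a multiple of the criterion that stochastic Kriging minimizes is an idea of \citet{wang}. Bounding a Kriging variance by the error of a crude competitor is standard: \citet[Section 2]{vazquez} use the nearest observation in the noise-free case, and \citet{lederer} retain the observations in a small ball. For early work on the consistency of Kriging, see \citet{yakowitz}. That regression on the recorded inputs estimates a convolution is familiar from the Berkson errors-in-variables model \citep{delaigle}.

The paper proceeds as follows. Section \ref{sec:model} describes the model and the predictors. Section \ref{sec:main} states the theorem and relates it to the earlier bound, and Section \ref{sec:conc} concludes. The proofs are in Appendices \ref{app:main} and \ref{app:counter}.

\section{Prediction with Input Location Error}\label{sec:model}

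In this section, we fix the notation and state the assumptions.

\subsection{The Model}

Let $f$ be a mean zero process on $\RR^d$ with $\EE f(s)f(t)=\sigma^2\Psi(s-t)$, where $\sigma>0$ and $\Psi(0)=1$. Thus $\Psi$ is even and $|\Psi|\le 1$. Let $X=\{x_1,\ldots,x_n\}$ be a non-random design in a compact set $\Omega\subset\RR^d$, with replicates allowed. Its fill distance is
\[
h_X=\sup_{s\in\Omega}\min_{j}\|s-x_j\|_2 .
\]
Let $\epsilon,\epsilon_1,\epsilon_2,\ldots$ be i.i.d.\ random vectors, independent of $f$. The data are $Y=(y_1,\ldots,y_n)^T$ with $y_j=f(x_j+\epsilon_j)$. As usual, $f$ is taken to be jointly measurable, so that these are random variables. At a point $x\in\Omega$, the noisy target is $y(x)=f(x+\epsilon)$ and the noise-free target is $f(x)$.

\begin{assum}\label{assum}
The function $\Psi$ is continuous, and $\Omega$ is convex with more than one point.
\end{assum}

\begin{remark}
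Assumption \ref{assum} holds in the setting of \citet{wang}, where continuity is part of the definition of the reproducing kernel Hilbert space (their Definition A.1). We do not need their further conditions: that $f$ is Gaussian, that $\Psi$ is radial and decreasing with a Sobolev embedding, that the designs are quasi-uniform, and that $\epsilon$ has mean zero, finite variance and a continuous density.
\end{remark}

Define the noise average of $f$ and its normalized covariance by
\[
g(s)=\EE[f(s+\epsilon)\mid f],\qquad \Psi_S(s)=\EE\Psi(s+\epsilon_1-\epsilon_2).
\]
If $\epsilon$ has density $p$, then $g(s)=\int f(s+z)p(z)\,dz$. By Fubini's theorem,
\begin{align}\label{eq:moments}
\EE y_j^2=\EE y(x)^2=\sigma^2,\qquad \EE f(x)g(x)=\sigma^2\EE\Psi(\epsilon),\qquad \EE g(x)^2=\sigma^2\Psi_S(0).
\end{align}

Let $b(t)=\EE e^{i\epsilon^Tt}$. Bochner's theorem states that a continuous correlation function has the form
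\begin{align}\label{eq:bochner}
\Psi(s)=\int_{\RR^d}e^{is^Tt}\rho(dt)
\end{align}
for a probability measure $\rho$. If $\Psi$ is integrable, Fourier inversion gives $\rho(dt)=(2\pi)^{-d/2}\mathcal F(\Psi)(t)\,dt$, where $\mathcal F(\Psi)(t)=(2\pi)^{-d/2}\int\Psi(s)e^{-is^Tt}ds$. See \citet[Chapter 2]{stein}.

\subsection{Three Predictors}

KALE and KALEN are the affine functions of $Y$ with the smallest MSPE for $f(x)$ and for $y(x)$, respectively. We will not need their formulas. Write $\psi=(\Psi(x-x_1),\ldots,\Psi(x-x_n))^T$ and $R=(\Psi(x_j-x_k))_{jk}$. Stochastic Kriging with nugget $\mu>0$ is the predictor
\begin{align}\label{eq:SK}
\hat f_S(x)=w^TY,\qquad w=(R+\mu I_n)^{-1}\psi .
\end{align}

\section{The Limiting MSPE of Stochastic Kriging and KALEN}\label{sec:main}

Given $f$, the response $y_j$ is an unbiased measurement of $g(x_j)$. One should therefore expect \eqref{eq:SK} to approach $g(x)$, whichever target is intended. The next theorem, proved in Appendix \ref{app:main}, confirms this.

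\begin{theorem}\label{thm:main}
Suppose Assumption \ref{assum} holds, and fix $\mu>0$ and $x\in\Omega$. Along any sequence of designs with $h_X\to0$, we have $\EE(\hat f_S(x)-g(x))^2\to0$, and the following statements hold.

(i) For the noisy target $y(x)$, the MSPE of stochastic Kriging and the MSPE of KALEN both converge to $\sigma^2(\Psi(0)-\Psi_S(0))$. No predictor based on $Y$, linear or not, has an MSPE below this value.

(ii) For the noise-free target $f(x)$, the MSPE of stochastic Kriging converges to
\begin{align}\label{eq:L}
L=\sigma^2\big(1-2\EE\Psi(\epsilon)+\Psi_S(0)\big)=\sigma^2\int_{\RR^d}|1-b(t)|^2\rho(dt).
\end{align}
\end{theorem}

Part (i) contains Theorems 2.1 and 3.1(i) of \citet{wang}. Their Theorem 3.1(ii) asserts that the limit superior of the MSPE in part (ii) is at most
\begin{align}\label{eq:B}
B=\frac{1.04\sigma^2}{(2\pi)^{d/2}}\int_{\RR^d}\big(1-|b(t)|\big)^2\mathcal F(\Psi)(t)\,dt
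=1.04\sigma^2\int_{\RR^d}\big(1-|b(t)|\big)^2\rho(dt).
\end{align}
By Theorem \ref{thm:main}, this assertion holds if and only if $L\le B$. If $b$ is real and non-negative, then $L=B/1.04$, so it holds with $1.04$ replaced by the best possible constant $1$. This case includes centered Gaussian noise, which is used in all of their examples, and its scale mixtures, such as Laplace and Student noise.

For general noise, the bound \eqref{eq:B} is false, and no larger constant repairs it. This is the content of the following proposition, proved in Appendix \ref{app:counter}.

\begin{prop}\label{prop:counter}
(i) Let $d=1$ and $\Psi(s)=e^{-s^2}$, and let $\epsilon$ have a continuous even density that vanishes outside $\{s:2\le|s|\le5/2\}$. Then $L>1.3\sigma^2>B$.

(ii) For every non-constant continuous correlation function $\Psi$ and every $C>0$, there is a mean zero mixture of two normal distributions for which $L>CB$.
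\end{prop}

With grid designs on $\Omega=[0,1]$, the example in (i) meets every hypothesis of \citet[Theorem 3.1]{wang}.

\begin{remark}
The discrepancy comes from one step in Appendix F of \citet{wang}, which amounts to the splitting
\[
b(t)\sum_j u_je^{ix_j^Tt}-e^{ix^Tt}=b(t)\Big(\sum_j u_je^{ix_j^Tt}-e^{ix^Tt}\Big)+(b(t)-1)e^{ix^Tt}.
\]
The last term has modulus $|1-b(t)|$, but $1-|b(t)|$ is used. With this step corrected, their argument yields the bound $1.04L$, which Theorem \ref{thm:main} implies for every noise distribution.
\end{remark}

\begin{remark}
The conclusions that \citet{wang} draw from the bound are unaffected. By the optimality of KALE, the limit superior of its MSPE is at most $L$. Since $\Psi$ is bounded and continuous, \eqref{eq:L} shows that $L\to0$ when the noise tends to zero in distribution.
\end{remark}

\begin{expl}
Let $\Psi(s)=\exp(-\theta\|s\|_2^2)$ and $\epsilon\sim N(0,\sigma_\epsilon^2I_d)$. Then $\EE\Psi(\epsilon)=(1+2\sigma_\epsilon^2\theta)^{-d/2}$, and doubling the variance gives $\Psi_S(0)=(1+4\sigma_\epsilon^2\theta)^{-d/2}$. Hence
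\[
L=\sigma^2\Big(1-2(1+2\sigma_\epsilon^2\theta)^{-d/2}+(1+4\sigma_\epsilon^2\theta)^{-d/2}\Big).
\]
Thus the bound in Example 1 of \citet{wang} is exactly $1.04$ times the limiting MSPE.
\end{expl}

\section{Conclusions and Discussion}\label{sec:conc}

Under input location error, stochastic Kriging with a fixed nugget is a consistent predictor of the noise average $g$. Its limiting MSPE for either target is therefore the mean squared distance from that target to $g(x)$. For a noisy target, no predictor can do better. For a noise-free target, the distance is the smoothing error \eqref{eq:L}. We have treated a known correlation function and a fixed nugget, which is the setting of the theorem under discussion. Parameters estimated from $Y$ make the weights random and are not covered by our argument.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Dividing $f$ by $\sigma$, we may take $\sigma=1$. For $u\in\RR^n$, define
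\[
D(u)=\EE\Big(\sum_{j}u_jf(x_j)-f(x)\Big)^2=1-2u^T\psi+u^TRu .
\]
By stationarity, $D(u)$ is unchanged if $x,x_1,\ldots,x_n$ are all shifted by the same vector.

Given $f$, the $y_j$ are independent, and $y_j$ has the same conditional mean as $f(x_j+\epsilon)$. In computing the conditional bias, we may therefore use the single shift $\epsilon$ at every point. The conditional bias--variance decomposition gives
\begin{align}
\EE\big(w^TY-g(x)\big)^2
&=\EE\bigg(\EE\Big[\sum_jw_jf(x_j+\epsilon)-f(x+\epsilon)\,\Big|\,f\Big]\bigg)^2+\sum_jw_j^2\,\EE\Var(y_j\mid f)\nonumber\\
&\le D(w)+\|w\|_2^2, \label{eq:one}
\end{align}
by Jensen's inequality and shift invariance for the first term, and $\EE y_j^2=1$ for the second.

The convex quadratic $D(u)+\mu\|u\|_2^2$ has gradient $2(R+\mu I_n)u-2\psi$, so $w$ minimizes it. Fix $\delta>0$, let $N$ be the number of indices $j$ with $\|x_j-x\|_2\le\delta$, and put $\omega(\delta)=\sup_{\|s\|_2\le\delta}(1-\Psi(s))$. If $N\ge1$, let $v$ have entries $1/N$ at these indices and $0$ elsewhere. Then $v^T\psi\ge1-\omega(\delta)$, $v^TRv\le1$ and $\|v\|_2^2=1/N$, so
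\begin{align}\label{eq:two}
D(w)+\mu\|w\|_2^2\le D(v)+\mu\|v\|_2^2\le2\omega(\delta)+\mu/N .
\end{align}

Moreover, $N\to\infty$ as $h_X\to0$. Indeed, for any $k\ge2$, convexity provides $k$ distinct points of $\Omega$ within distance $\delta/2$ of $x$. Once $h_X$ is less than half of their smallest mutual distance, and hence less than $\delta/2$, their nearest design points are distinct and lie within distance $\delta$ of $x$. Therefore \eqref{eq:one} and \eqref{eq:two} give
\[
\limsup_{h_X\to0}\EE\big(\hat f_S(x)-g(x)\big)^2\le2\max\{1,1/\mu\}\,\omega(\delta).
\]
Since $\Psi$ is continuous, letting $\delta\to0$ proves that $\hat f_S(x)\to g(x)$ in mean square.

\medskip
\textit{Proof of Statement (i):}
Given $(f,\epsilon_1,\ldots,\epsilon_n)$, the variable $y(x)-g(x)$ has mean zero. It is thus orthogonal to $g(x)-Q$ for every square integrable function $Q$ of $Y$, and
\[
\EE(y(x)-Q)^2=\EE(y(x)-g(x))^2+\EE(g(x)-Q)^2 .
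\]
Taking $Q=0$ and using \eqref{eq:moments}, we see that the first term on the right equals $1-\Psi_S(0)$. Hence every predictor has MSPE at least $1-\Psi_S(0)$, and the MSPE of $Q=\hat f_S(x)$ converges to this value. The MSPE of KALEN lies between this value and the MSPE of the linear predictor $\hat f_S(x)$, so it has the same limit.

\medskip
\textit{Proof of Statement (ii):}
By continuity of the $L_2$ norm and \eqref{eq:moments},
\[
\EE\big(f(x)-\hat f_S(x)\big)^2\to\EE\big(f(x)-g(x)\big)^2=1-2\EE\Psi(\epsilon)+\Psi_S(0).
\]
By \eqref{eq:bochner}, $\EE\Psi(\epsilon)=\int\operatorname{Re}b\,d\rho$ and $\Psi_S(0)=\int|b|^2d\rho$, so the limit equals $\int|1-b|^2d\rho$. \qed

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

\textit{Proof of Statement (i):}
Since $|\epsilon|\ge2$, we have $\EE\Psi(\epsilon)\le e^{-4}<0.02$. With probability $1/2$, the variables $\epsilon_1$ and $\epsilon_2$ have the same sign, and then $|\epsilon_1-\epsilon_2|\le1/2$. Hence $\Psi_S(0)\ge e^{-1/4}/2\ge3/8$, and \eqref{eq:L} gives $L\ge(1-0.04+0.375)\sigma^2>1.3\sigma^2$. On the other hand, $|b|\le1$ and $\rho$ is a probability measure, so $B\le1.04\sigma^2$.

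\medskip
\textit{Proof of Statement (ii):}
Choose $z$ with $\Psi(z)<1$. For $k\ge2$, let the noise have distribution
\[
(1-k^{-1})\,N(z,k^{-1}I_d)+k^{-1}N\big(-(k-1)z,\,k^{-1}I_d\big).
\]
It has mean zero, finite variance and a continuous density. Its characteristic function is
\[
b_k(t)=\Big((1-k^{-1})e^{iz^Tt}+k^{-1}e^{-i(k-1)z^Tt}\Big)e^{-\|t\|_2^2/(2k)},
\]
which tends to $e^{iz^Tt}$ as $k\to\infty$. By dominated convergence, $B\to0$, whereas
\[
L\to\sigma^2\int_{\RR^d}|1-e^{iz^Tt}|^2\rho(dt)=2\sigma^2(1-\Psi(z))>0 .
\]
Thus $L>CB$ for all large $k$. \qed

\end{document}
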